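\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\P{\mathbf P}
\def\E{\mathbf E}
\def\X{\mathcal X_{n,\beta}}
\def\mm{\mathsf m}
\def\eps{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title[Poisson statistics near a curve]{Poisson statistics and Daniels' law near a curve in the bulk of planar $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Coulomb gas, Poisson approximation, ballot theorem, Mermin--Wagner argument.}

\begin{document}

\begin{abstract}
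We study the $\beta$-ensemble of $n$ points in the complex plane, for any fixed $\beta>0$, in a compact part of the bulk near which the potential is $C^{2,\alpha}$ with positive Laplacian. Let $\Gamma$ be a rectifiable curve in this region. We show that the distances from the points to $\Gamma$, multiplied by $n$, converge to a Poisson process. The largest ratio of empirical to equilibrium mass among thin tubes around $\Gamma$ has the limiting tail $1/y$ that Daniels found for independent samples. This gives the limiting probability of the tube condition of Adhikari and Majumder. For the quadratic potential whose equilibrium measure fills the unit disc, with their constant and sufficiently thin tubes, it is $1-1/\pi$. More generally, we determine exactly on which subsets of the region of area $O(1/n)$ the ensemble is asymptotically Poisson in total variation. The main tool is a pointwise and conditional estimate of Mermin--Wagner type.
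\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Rare points and Daniels' law}
The law of rare events goes back to Poisson. It says that if $n$ independent points each fall in a given set with probability of order $1/n$, then those which do so form approximately a Poisson process. The Chen--Stein method extends this to weakly dependent points, with bounds in the following distance \cite{AGG,BB}.

\begin{definition}[Total variation distance]
For finite point processes $\xi$ and $\xi'$, put $d_{TV}(\xi,\xi')=\sup|\E F(\xi)-\E F(\xi')|$. The supremum is over measurable functions $F$ of the configuration with $0\le F\le1$.
\end{definition}

A related fact was found by Daniels \cite{Dan} in 1945. If $F_n$ is the empirical distribution function of $n$ independent samples from a continuous distribution function $F$, then $\P(\sup F_n/F>y)=1/y$ for all $y\ge1$. The supremum does not tend to one, because it is decided by the first few order statistics.

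In this article we prove both laws for points with logarithmic repulsion in the plane, at every temperature. This includes the low temperatures at which the points are expected to look locally like a lattice.

\subsection{The finite $\beta$-ensembles}
Fix $\beta>0$ and let $m$ be Lebesgue measure on $\C$. The ensemble $\X=\sum_i\delta_{\lambda_i}$ consists of $n$ points with joint density
\[
p_n(\lambda_1,\dots,\lambda_n)=\frac1{Z_{n,\beta}}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\, e^{-n\sum_iV(\lambda_i)}.
\]
We write $\P$, $\E$ and $\|\cdot\|_q$ for the corresponding probability, expectation and $L^q$ norm, and put $L_n=n^{-1}\X$. The equilibrium measure $\mu_V$ is the probability measure that minimizes $\int V\,d\mu-\frac\beta2\iint\log|z-w|\,d\mu\, d\mu$.

\begin{assumption}\label{ass:V}
The potential $V:\C\to[0,\infty)$ is continuous, and
\[
\liminf_{|z|\to\infty}\frac{V(z)}{\log|z|}>\max(1,\beta).
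\]
The set $\Omega$ is open and contained in the support of $\mu_V$. For some $0<\alpha<1$ we have $V\in C^{2,\alpha}_{\rm loc}(\Omega)$, and $\Delta V>0$ on $\Omega$.
\end{assumption}

This assumption is in force throughout. On $\Omega$ the measure $\mu_V$ has density $\rho=\Delta V/(2\pi\beta)$. For example, if $V(z)=\beta|z|^2/2$, we can take $\Omega$ to be the unit disc, and $\rho=1/\pi$.

\begin{assumption}[Regularity condition on $\Gamma$]\label{ass:G}
The set $\Gamma$ is compact, is a Lipschitz image of a bounded subset of $\R$, and has length $\mathcal H^1(\Gamma)>0$. Writing $\Gamma_\eps=\{z:\dist(z,\Gamma)<\eps\}$, the number $\delta_0>0$ satisfies $\overline{\Gamma_{\delta_0}}\subset\Omega$.
\end{assumption}

Any finite union of nonconstant rectifiable curves in $\Omega$ is allowed. Adhikari and Majumder \cite{AM} study the large deviations of the number of points in a domain $U$. With $\Gamma=\partial U$ and $c=2\mathcal H^1(\Gamma)$, they work in the space
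\[
M_1^*(\C)=\{\mu:\ \mu(\Gamma_\eps)\le c\eps\ \text{ for all }0<\eps\le\delta_0\}
\]
of probability measures. How likely is it that $L_n$ belongs to this space? Our first theorem answers this question. Put
\[
\ell=2\int_\Gamma\rho\,d\mathcal H^1,\qquad c_*=\sup_{0<\eps\le\delta_0}\frac{\mu_V(\Gamma_\eps)}{\eps}.
\]
By Corollary \ref{cor:tube} below, $c_*\ge\ell$, and $c_*\to\ell$ as $\delta_0\to0$.

\begin{theorem}\label{thm:curve}
Let $\beta>0$, and let Assumptions \ref{ass:V} and \ref{ass:G} hold. Then the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] The point process $\sum_i\delta_{(\lambda_i,\,n\dist(\lambda_i,\Gamma))}$ on $\C\times[0,\infty)$ converges in law, for the vague topology, to the Poisson process with intensity $2\rho\,\mathcal H^1|_\Gamma\otimes dt$.
\item[(ii)] For every $y\ge1$,
\[
\P\Big(\sup_{0<\eps\le\delta_0}\frac{L_n(\Gamma_\eps)}{\mu_V(\Gamma_\eps)}>y\Big)\longrightarrow\frac1y.
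\]
\item[(iii)] With any constant $c>0$ in the definition of $M_1^*(\C)$,
\[
\P\big(L_n\in M_1^*(\C)\big)\longrightarrow
\begin{cases}1-\ell/c&\text{if }c>c_*,\\ 0&\text{if }c<c_*\text{ or }c\le\ell.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item Take $V(z)=\beta|z|^2/2$, $c=2\mathcal H^1(\Gamma)$ and $\delta_0$ small. The limit in (iii) is then $1-1/\pi$, whatever the value of $\beta$ and the shape of $\Gamma$.
\item At the start of \cite[Section 5]{AM} it is stated in passing, without proof, that this probability tends to one. Part (iii) corrects that statement. The condition is violated by a few points at distance of order $1/n$ from $\Gamma$.
\item We do not treat the borderline case $c=c_*>\ell$, or curves that meet the boundary of the support of $\mu_V$.
\end{enumerate}
\end{remark}

Theorem \ref{thm:curve} comes from a result on arbitrary Borel sets. For $A\subset\Omega$ let $\mm(A)=n\mu_V(A)$, and let $\Pi_A$ be the Poisson process with intensity $n\mu_V|_A$. Put
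\[
\tau=\min(1,\beta),\qquad \kappa=\frac{\tau}{2+2\tau}.
\]

\begin{theorem}\label{thm:sets}
Let $\beta>0$, let Assumption \ref{ass:V} hold, and let $K\subset\Omega$ be compact. The bounds below hold for all large $n$ and all Borel sets $A\subset K$, with constants independent of $n$, $A$ and $R$.
\begin{enumerate}
\item[(i)] For $4\le R\le n$,
\[
d_{TV}(\X|_A,\Pi_A)\le C\,\mm(A)\Big[(\log R)^{-\kappa}+\sup_z\mm\big(A\cap B(z,R/\sqrt n)\big)\Big].
\]
\item[(ii)] Let $A_n\subset K$ be Borel sets with $\mm(A_n)$ bounded. Then
\[
d_{TV}(\X|_{A_n},\Pi_{A_n})\to0\quad\Longleftrightarrow\quad\sup_z\mm\big(A_n\cap B(z,1/\sqrt n)\big)\to0.
\]
\item[(iii)] If $\mm(A)\ge2$, then for every $1\le q<\infty$,
\[
\Big\|\frac{\X(A)}{\mm(A)}-1\Big\|_q\le C_q\big(\log\mm(A)\big)^{-\kappa}.
\]
\end{enumerate}
\end{theorem}

Both theorems rest on the next proposition. For a bounded measurable function $G$ of the configuration, define
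\[
\rho_n^G(z)=n\int (G\,p_n)(z,\lambda_2,\dots,\lambda_n)\,dm(\lambda_2)\cdots dm(\lambda_n),
\]
so that $\E[\X(A)G]=\int_A\rho_n^G\,dm$. The proposition says that the points outside a large microscopic disc carry almost no information about the density at its centre.

\begin{proposition}\label{prop}
In the setting of Theorem \ref{thm:sets}, let $p>1$. There is a constant $C$ such that, for all large $n$, all $z\in K$, all $4\le R\le n$, and every bounded $G$ that depends only on the points outside $B(z,R/\sqrt n)$,
\[
\big|n^{-1}\rho_n^G(z)-\rho(z)\,\E G\big|\le C\|G\|_p\,(\log R)^{-\kappa}.
\]
\end{proposition}

\begin{corollary}\label{cor:cluster}
In the same setting, let $\rho_{n,k}$ be the $k$-point correlation function of $\X$. For large $n$ we have $|n^{-1}\rho_{n,1}-\rho|\le C(\log n)^{-\kappa}$ on $K$. For each $k\ge2$ there are $C_k,\kappa_k>0$ such that
\[
\Big|n^{-k}\rho_{n,k}(z_1,\dots,z_k)-\prod_{i=1}^k\rho(z_i)\Big|\le C_k(\log R)^{-\kappa_k}
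\]
whenever $5\le R\le n$ and $z_1,\dots,z_k\in K$ are at mutual distance at least $R/\sqrt n$.
\end{corollary}

We do not expect the logarithmic rates to be sharp.

\subsection{Related work and motivation}
The tubes that matter in Theorem \ref{thm:curve} have width $1/n$, far below the spacing $n^{-1/2}$ of the points. Their statistics therefore depend on pointwise values of the correlation functions. For $\beta=2$ these are given by a determinantal kernel. For general $\beta$, the local laws and fluctuation bounds of Bauerschmidt, Bourgade, Nikula and Yau \cite{BBNY}, Armstrong and Serfaty \cite{AS}, and Serfaty \cite{Ser} control averages over scales at least as large as the spacing. A lattice obeys such bounds too, and it can avoid a thin tube entirely. Below the spacing, Thoma \cite{Tho} proved upper bounds for correlation functions, and Ameur and Troedsson \cite{AT} proved equicontinuity of the one-point density for Hele-Shaw potentials. For the fluid phase of the model see Boursier and Lebl\'e \cite{BL}. Our arguments do not depend on the phase.

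The closest earlier work is that of Lebl\'e. He used area-preserving localized translations to prove hyperuniformity of the one-component plasma \cite{Leb1}, and translation invariance of its infinite-volume limits at every temperature \cite{Leb2}. The idea of spreading a translation over many scales is due to Mermin \cite{Mer} and to Fr\"ohlich and Pfister \cite{FP}; see also \cite{AJ}. We use the same idea. Proposition \ref{prop} gives it a form that is quantitative at finite $n$, pointwise in $z$, conditional in every finite moment, and valid for $C^{2,\alpha}$ potentials. To our knowledge, this form and Theorems \ref{thm:curve} and \ref{thm:sets} are new for general $\beta$.

In place of the known local laws we prove a short estimate for the potential, Lemma \ref{lem:osc}. It combines the resampling of one point, as in \cite{Ame,Tho}, with the non-degeneracy argument for the obstacle problem \cite{Caf}. Sharp results on the maximum of the potential at the macroscopic scale are in \cite{LLZ}. The passage from Proposition \ref{prop} to Theorem \ref{thm:sets}(i) follows the Chen--Stein scheme of \cite{AGG,BB}.

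Section \ref{sec:pre} collects known results and states two basic estimates. Section \ref{sec:curve} deduces Theorem \ref{thm:curve} from Theorem \ref{thm:sets}, and Section \ref{sec:sets} deduces Theorem \ref{thm:sets} from Proposition \ref{prop}. The proposition and the remaining lemmas are proved in Section \ref{sec:prop}.

\section{Preliminaries and basic results}\label{sec:pre}

\subsection{Equilibrium measure, Minkowski content and the ballot theorem}
We write $\log*\mu$ for the function $z\mapsto\int\log|z-w|\,d\mu(w)$, and $\langle f\rangle_B$ for the mean of $f$ over a disc $B$.

\begin{result}[{\cite[Theorem I.1.3]{ST}, \cite[Theorem 1.1]{Har}}]\label{res:ldp}
The measure $\mu_V$ is unique and has compact support. The function $V-\beta\log*\mu_V$ is constant quasi-everywhere on this support. The laws of $L_n$ satisfy a large deviation principle in the weak topology, with speed $n^2$ and a good rate function that vanishes only at $\mu_V$.
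\end{result}

A subharmonic function is the limit of its means over small discs. Hence $V-\beta\log*\mu_V$ is constant everywhere on $\Omega$, which gives the formula for $\rho$.

\begin{result}[{\cite[Theorem 3.2.39]{Fed}}]\label{res:fed}
If $E\subset\C$ is closed and is a Lipschitz image of a bounded subset of $\R$, then $m(E_\eps)/(2\eps)\to\mathcal H^1(E)$ as $\eps\to0$.
\end{result}

\begin{corollary}\label{cor:tube}
Under Assumption \ref{ass:G}, $\eps^{-1}\mu_V|_{\Gamma_\eps}\to2\rho\,\mathcal H^1|_\Gamma$ weakly as $\eps\to0$. The function $\eps\mapsto\mu_V(\Gamma_\eps)$ is continuous on $(0,\delta_0]$.
\end{corollary}

\begin{proof}
Let $O$ be open. Applying Result \ref{res:fed} to compact subsets of $\Gamma\cap O$ gives $\liminf m(\Gamma_\eps\cap O)/(2\eps)\ge\mathcal H^1(\Gamma\cap O)$. The total masses converge, so $(2\eps)^{-1}m|_{\Gamma_\eps}\to\mathcal H^1|_\Gamma$ by the Portmanteau theorem. Now multiply by the continuous function $\rho$. Off $\Gamma$, the gradient of $\dist(\cdot,\Gamma)$ has length one almost everywhere. Its positive level sets therefore have zero area, which gives the continuity.
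\end{proof}

\begin{result}[Ballot theorem, \cite{Tak}]\label{res:ballot}
Let $\mathcal N$ be a Poisson counting process of rate one, and let $\mathcal M=\sup_{t>0}\mathcal N(t)/t$. Then $\P(\mathcal M\le y)=1-1/y$ for $y\ge1$.
\end{result}

\subsection{Microscopic coordinates}
Fix a compact set $K\subset\Omega$, and $\delta>0$ with $\overline{K_{3\delta}}\subset\Omega$. From now on $n$ is large. The letter $C$ denotes constants that may depend on $\beta,V,K,\delta$ and on the orders of the moments involved. Put
\[
x_i=\sqrt n\,\lambda_i,\quad X=\sum_i\delta_{x_i},\quad \varrho(x)=\rho(x/\sqrt n),\quad W(x)=\frac n\beta V(x/\sqrt n),
\]
and $\Sigma=\sqrt nK$, $\Sigma_j=\sqrt n\,\overline{K_{j\delta}}$. On $\Sigma_3$, for a constant $\varrho_->0$,
\begin{equation}\label{eq:rho}
\Delta W=2\pi\varrho,\qquad\varrho_-\le\varrho\le C,\qquad|\varrho(x)-\varrho(y)|\le Cn^{-\alpha/2}|x-y|^\alpha.
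\end{equation}
The density of $(x_1,\dots,x_n)$ is proportional to $e^{-\beta H}$, where
\[
H=-\sum_{i<j}\log|x_i-x_j|+\sum_iW(x_i).
\]
Let $\varrho_k$ be the correlation functions of $X$, and let $\varrho^G(x)=n^{-1}\rho_n^G(x/\sqrt n)$. Define
\[
\nu=X-\varrho\,m,\qquad h=\log*X-W,\qquad \omega(a,s)=\max_{\overline B(a,s)}h-\langle h\rangle_{B(a,s)}.
\]
Then $\Delta h=2\pi\nu$ on $\Sigma_3$. Let $B(a,s)\subset\Sigma_3$ and $\phi\in C_c^2(B(a,s))$. Writing $\nu(\phi)=\int\phi\,d\nu=\frac1{2\pi}\int(h-\max h)\Delta\phi\,dm$, we obtain
\begin{equation}\label{eq:test}
|\nu(\phi)|\le s^2\|\Delta\phi\|_\infty\,\omega(a,s),\qquad X(B(a,s/2))\le C\big(s^2+\omega(a,s)\big).
\end{equation}
The second bound follows from the first, applied to a cutoff function.

\subsection{Two basic estimates}
The next two lemmas are proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:one}
Let $g$ be the conditional density of one point $x_j$ given all the others. For $z\in\Sigma_2$ and $|z'-z|\le1$,
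\[
g(z)\le C\int_{B(z,3)}g\,dm,\qquad|g(z')-g(z)|\le C|z'-z|^\tau\int_{B(z,3)}g\,dm.
\]
\end{lemma}

\begin{lemma}\label{lem:osc}
For $a\in\Sigma_1$, $1\le s\le\delta\sqrt n/16$ and $y\ge0$,
\[
\P\big(\omega(a,s)>C(\log2s+y)\big)\le Ce^{-y}.
\]
\end{lemma}

By Lemma \ref{lem:osc} and \eqref{eq:test}, for $a\in\Sigma_1$, $1\le s\le n^{1/3}$ and $q<\infty$,
\begin{equation}\label{eq:mom}
\|\omega(a,s)\|_q\le C\log2s,\qquad\|X(B(a,s))\|_q\le Cs^2.
\end{equation}
The integral of $\varrho_k$ over $\prod_iB(z_i,3)$ is at most $\E\prod_iX(B(z_i,3))\le C$. We apply Lemma \ref{lem:one} in each variable and get, for $z_i\in\Sigma_1$ and $|z_1'-z_1|\le1$,
\begin{equation}\label{eq:corr}
\varrho_k(z_1,\dots,z_k)\le C,\qquad|\varrho_k(z_1',z_2,\dots)-\varrho_k(z_1,z_2,\dots)|\le C|z_1'-z_1|^\tau.
\end{equation}

\section{Proof of Theorem \ref{thm:curve}}\label{sec:curve}
Here we assume Theorem \ref{thm:sets} and use it with $K=\overline{\Gamma_{\delta_0}}$. Write $N(\eps)=\X(\Gamma_\eps)$ and $\mm(\eps)=\mm(\Gamma_\eps)$. The following lemma handles the tubes that contain many points.

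\begin{lemma}\label{lem:ratio}
For every $0<\eta<1$,
\[
\lim_{T\to\infty}\limsup_{n\to\infty}\P\Big(\sup_{T/n\le\eps\le\delta_0}\Big|\frac{N(\eps)}{\mm(\eps)}-1\Big|>3\eta\Big)=0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
\underline{\it Proof of (i).} Fix $T>0$ and let $A_n=\Gamma_{T/n}$. By Corollary \ref{cor:tube}, $n\mu_V|_{A_n}$ converges weakly to a finite measure without atoms. Hence the condition in Theorem \ref{thm:sets}(ii) holds, and
\begin{equation}\label{eq:tv}
d_{TV}(\X|_{A_n},\Pi_{A_n})\to0.
\end{equation}
For each $t\le T$ we have $n\mu_V|_{\Gamma_{t/n}}\to2t\rho\,\mathcal H^1|_\Gamma$. So the image of $n\mu_V|_{A_n}$ under $z\mapsto(z,n\dist(z,\Gamma))$ converges weakly to $2\rho\,\mathcal H^1|_\Gamma\otimes dt|_{[0,T]}$. The corresponding Poisson processes converge in law. As $T$ is arbitrary, (i) follows.

\smallskip
\noindent\underline{\it Proof of (ii).} Since $\eps\mapsto\mm(\eps)$ is continuous, the map $z\mapsto\mm(\dist(z,\Gamma))$ sends $\Pi_{A_n}$ to a Poisson process of rate one on $[0,\mm(T/n)]$. Also $\mm(T/n)\to\ell T$. Thus \eqref{eq:tv} gives the convergence in law
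\[
\sup_{0<\eps\le T/n}\frac{N(\eps)}{\mm(\eps)}\Longrightarrow\mathcal M_T:=\sup_{0<t\le\ell T}\frac{\mathcal N(t)}t.
\]
As $T\to\infty$, $\mathcal M_T$ increases to $\mathcal M\ge1$. By Lemma \ref{lem:ratio}, the supremum over all $\eps\le\delta_0$ converges in law to $\max(\mathcal M,1)=\mathcal M$. Now use Result \ref{res:ballot}.

\smallskip
\noindent\underline{\it Proof of (iii).} Write
\[
\frac{L_n(\Gamma_\eps)}\eps=\frac{N(\eps)}{\mm(\eps)}\cdot\frac{\mu_V(\Gamma_\eps)}\eps.
\]
The last factor tends to $\ell$ uniformly for $\eps\le T/n$, and its supremum over $[T/n,\delta_0]$ tends to $c_*$. The same splitting as in (ii) shows that $\sup_{\eps\le\delta_0}L_n(\Gamma_\eps)/\eps$ converges in law to $\max(\ell\mathcal M,c_*)$. The distribution function of the limit is $c\mapsto(1-\ell/c)\mathbf 1_{\{c\ge c_*\}}$. It is continuous at every $c\ne c_*$, and also at $c_*$ when $c_*=\ell$. This proves (iii).
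\end{proof}

\subsection{Proof of Lemma \ref{lem:ratio}}
Let $T$ be large. Choose $T/n=\eps_0<\dots<\eps_k=\delta_0$ with $\mm(\eps_{j+1})=(1+\eta)\mm(\eps_j)$, except that the last ratio may be smaller. Apply Theorem \ref{thm:sets}(iii) with $q=2/\kappa$, and Markov's inequality. The probability that $|N(\eps_j)/\mm(\eps_j)-1|>\eta$ for some $j$ is at most
\[
C_\eta\sum_{j\ge0}\big(\log\mm(T/n)+j\log(1+\eta)\big)^{-2}\le\frac{C_\eta'}{\log\mm(T/n)}.
\]
Off this event, monotonicity gives $(1-\eta)/(1+\eta)\le N(\eps)/\mm(\eps)\le(1+\eta)^2$ on all of $[T/n,\delta_0]$. Since $\mm(T/n)\to\ell T$, the lemma follows.\qed

\section{Proofs of Theorem \ref{thm:sets} and Corollary \ref{cor:cluster}}\label{sec:sets}
In this section Proposition \ref{prop} is assumed. We use microscopic coordinates, so $A\subset\Sigma$ and $\mm(A)=\int_A\varrho\,dm$. This is comparable to $m(A)$.

\begin{proof}[Proof of Theorem \ref{thm:sets}]
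\underline{\it Proof of (i).} Let $0\le F\le1$. For a finite configuration $\xi$ in $A$ and $0\le t\le1$, form $\xi_t$ as follows. Keep each point of $\xi$ independently with probability $t$, and add an independent Poisson process of intensity $(1-t)\varrho\mathbf 1_A$. Put $\Delta_t(x,\xi)=\E[F(\xi_t+\delta_x)-F(\xi_t)]$, so that $|\Delta_t|\le1$. Differentiating the thinning probabilities and the Poisson weights gives
\[
\frac d{dt}\E F(\xi_t)=\sum_{x\in\xi}\Delta_t(x,\xi-\delta_x)-\int_A\Delta_t(x,\xi)\varrho(x)\,dm(x).
\]
Take $\xi=X|_A$ and average over $X$. In both terms, replace the second argument of $\Delta_t$ by $X|_{A\setminus B(x,R)}$. By \eqref{eq:corr}, the error is at most
\[
2\int_A\int_{A\cap B(x,R)}\big(\varrho_2(x,y)+\varrho(x)\varrho_1(y)\big)\,dm(y)\,dm(x)\le C\mm(A)\sup_x\mm(A\cap B(x,R)).
\]
With $G_x=\Delta_t(x,X|_{A\setminus B(x,R)})$, what remains is
\[
\int_A\big(\varrho^{G_x}(x)-\varrho(x)\E G_x\big)\,dm(x).
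\]
By Proposition \ref{prop}, its modulus is at most $C\mm(A)(\log R)^{-\kappa}$. Integration over $t$ gives (i).

\smallskip
\noindent\underline{\it Proof of (ii).} A disc of radius $R$ is covered by $CR^2$ unit discs. So the condition is sufficient, by (i), on letting first $n$ and then $R$ tend to infinity.

Conversely, suppose that $\mm(A_n\cap B_n)\ge\eta>0$ along a subsequence, for unit discs $B_n$. Cover $B_n$ by at most $Cr^{-2}$ disjoint squares $Q$ of small side $r$. Consider the event that some set $A_n\cap B_n\cap Q$ contains at least two points. By the Cauchy--Schwarz inequality, $\sum_Q\mm(A_n\cap B_n\cap Q)^2\ge\eta^2r^2/C$. Hence this event has probability at least $\eta^2r^2/C$ for $\Pi_{A_n}$.

Since $\varrho_2$ vanishes on the diagonal, \eqref{eq:corr} gives $\varrho_2(x,y)\le C|x-y|^\tau$. So the same event has probability at most $Cr^{2+\tau}$ for $X$. For a small fixed $r$, the difference stays bounded away from zero.

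\smallskip
\noindent\underline{\it Proof of (iii).} We may assume that $q$ is an even integer. Put $Y=\nu(A)$, $y=\|Y\|_q$ and $R=4\mm(A)^{1/4}\le4n^{1/4}$. If $y\le R^2$ there is nothing to prove, so let $y>R^2$.

For each square $Q$ of the unit grid that meets $A$, pick $z_Q\in A\cap Q$ and set
\[
B_Q=B(z_Q,R+2),\qquad Y_Q=\nu(A\setminus B_Q),\qquad N_Q=|\nu|(B_Q).
\]
Then $|Y-Y_Q|\le N_Q$. By \eqref{eq:mom}, every fixed moment norm of $N_Q$ is at most $CR^2$. In particular $\|Y_Q\|_q\le Cy$. Proposition \ref{prop}, with $G=Y_Q^{q-1}$ and $p=q/(q-1)$, gives
\[
\big|\E[\nu(A\cap Q)Y_Q^{q-1}]\big|\le Cm(A\cap Q)(\log R)^{-\kappa}y^{q-1}.
\]

Next, $|Y^{q-1}-Y_Q^{q-1}|\le qG'$, where $G'=N_Q(|Y_Q|+N_Q)^{q-2}$. The value of $G'$ does not change when a point moves inside $B_Q$. So Lemma \ref{lem:one} and H\"older's inequality give
\[
\E\big[|\nu|(A\cap Q)G'\big]\le Cm(A\cap Q)\,\E\big[(1+X(B(z_Q,5)))G'\big]\le Cm(A\cap Q)R^2y^{q-2}.
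\]
Since $y^q=\sum_Q\E[\nu(A\cap Q)Y^{q-1}]$, we obtain
\[
y^2\le C\mm(A)\big((\log R)^{-\kappa}y+R^2\big).
\]
Therefore $y\le C\mm(A)(\log R)^{-\kappa}+C\mm(A)^{3/4}$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cluster}]
For $k=1$ take $G=1$ and $R=n$. Let $k\ge2$, and let $z_1,\dots,z_k\in\Sigma$ be at mutual distance at least $R$. For $0<\eta\le1$ put
\[
G=\prod_{j=2}^k\frac{X(B(z_j,\eta))}{\pi\eta^2}.
\]
This depends only on the points outside $B(z_1,R-1)$, and $\|G\|_2\le C\eta^{-2k}$. By \eqref{eq:corr}, $\varrho^G(z_1)$ and $\E G$ are within $C\eta^\tau$ of $\varrho_k(z_1,\dots,z_k)$ and $\varrho_{k-1}(z_2,\dots,z_k)$ respectively. Hence
\[
|\varrho_k(z_1,\dots,z_k)-\varrho(z_1)\varrho_{k-1}(z_2,\dots,z_k)|\le C\big(\eta^\tau+\eta^{-2k}(\log R)^{-\kappa}\big).
\]
Take $\eta=(\log R)^{-\kappa/(2k+\tau)}$ and use induction on $k$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{sec:prop}
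Translate the microscopic coordinates so that the given point of $\Sigma$ is $0$, and write $B_s=B(0,s)$. For a smooth vector field $\Psi$, put $D_\Psi=\sum_j\Psi(x_j)\cdot\nabla_{x_j}$. We need two more lemmas. The first bounds the second variation of $H$ under area-preserving maps. The second uses it to show that a local translation costs little.

\begin{lemma}\label{lem:second}
Let $4\le R\le n^{\alpha/6}$. Let $\Psi$ and $Z$ be smooth divergence-free fields with compact support in $B_R$, and put $\Xi=(\Psi\cdot\nabla)\Psi-Z$. Suppose that
\begin{equation}\label{eq:fields}
|\nabla^{j+1}\Psi(x)|+|\nabla^j\Xi(x)|\le C_0(1+|x|)^{-j-1},\qquad j=0,1,2.
\end{equation}
Then $\|(D_\Psi^2-D_Z)H\|_q\le C\log R$ for every $q<\infty$, where $C$ also depends on $C_0$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $J\ge1$ be an integer with $4^J\le n^{\alpha/6}$, and let $e$ be a unit vector. There is a random variable $S_e$, with $\|S_e\|_q\le CJ^{-1/2}$ for every $q<\infty$, such that
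\[
\E[X(\partial_ev)\,G]=\E[\nu(v)\,G\,S_e]
\]
for every $v\in C_c^1(B_{2^J})$ and every bounded $G$ that depends only on the points outside $B_{4^J}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $J$ be the largest integer with $4^J\le\min(R,n^{\alpha/6})$. Then $J$ is comparable to $\log R$. Define $q$ by $1/p+2/q=1$.

Fix a smooth probability density $\theta$ with compact support in $B_1$, and put $\theta_t(x)=t^{-2}\theta(x/t)$. Since $\partial_t\theta_t=-\dv(t^{-1}x\theta_t)$, we have
\[
\theta_t-\theta_{2t}=\dv v_t,\qquad v_t(x)=t^{-1}v(x/t),\qquad v(x)=x\int_1^2\theta_u(x)\frac{du}u.
\]
By \eqref{eq:mom}, $\|\nu(v_t)\|_q\le Ct^{-1}\log(2+t)$. Here we use \eqref{eq:test} for $t\ge1$, and the bound $\|v_t\|_\infty|\nu|(B_2)$ for $t<1$.

Let $\eta\le1$ be a power of two. Apply Lemma \ref{lem:shift} to the two components of $v_t$, and sum over $t=\eta,2\eta,\dots,2^{J-1}$. This gives
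\[
\big|\E[X(\theta_\eta)G]-\E[X(\theta_{2^J})G]\big|\le C\eta^{-1}J^{-1/2}\|G\|_p.
\]
At the large scale, \eqref{eq:rho}, \eqref{eq:test} and \eqref{eq:mom} give
\[
\|X(\theta_{2^J})-\varrho(0)\|_q\le CJ4^{-J}+C(2^J/\sqrt n)^\alpha\le CJ^{-1/2}.
\]
At the small scale, $\E[X(\theta_\eta)G]=\int\theta_\eta\varrho^G\,dm$. The value of $G$ does not change when a point moves inside $B_3$. So for $|x|\le\eta$, Lemma \ref{lem:one} gives
\[
|\varrho^G(x)-\varrho^G(0)|\le C\eta^\tau\E[X(B_3)|G|]\le C\eta^\tau\|G\|_p.
\]
Altogether,
\[
|\varrho^G(0)-\varrho(0)\E G|\le C\big(\eta^\tau+\eta^{-1}J^{-1/2}\big)\|G\|_p.
\]
Choosing $\eta$ comparable to $J^{-1/(2+2\tau)}$ finishes the proof.
\end{proof}

\subsection{Proofs of the auxiliary lemmas}\label{sec:aux}
We prove Lemmas \ref{lem:one}, \ref{lem:osc}, \ref{lem:second} and \ref{lem:shift} in this order. None of the proofs uses a later lemma.

\begin{proof}[Proof of Lemma \ref{lem:one}]
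Let $w=\log*(\varrho\mathbf 1_{B(z,3)})$. On $B(z,3)$ we have $|w|+|\nabla w|\le C$, and $W-w$ is harmonic. Hence $g=|f|^\beta e^{-\beta w}$ there, with $f$ holomorphic. Put $M=\sup_{B(z,2)}|f|$. As $|f|^\beta$ is subharmonic, $M^\beta\le C\int_{B(z,3)}g\,dm$. This gives the first bound. Cauchy's estimate gives $|f(z')-f(z)|\le CM|z'-z|$. The second bound follows because $t\mapsto t^\beta$ is $\tau$-H\"older on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
In this proof $B_s=B(a,s)$ and $\omega(s)=\omega(a,s)$. For $s'\le s\le\delta\sqrt n$,
\begin{equation}\label{eq:det}
\omega(s')\le(s/s')^2\omega(s),\qquad\omega(s)\le Cn.
\end{equation}
The first bound holds because $\max h-h\ge0$ on $B_s$. For the second, the maximum of $\log|\cdot-x|$ over any disc exceeds its mean by at most an absolute constant, and $|W|\le Cn$ on $B_s$.

Put $\eps_*=2^{-17}\varrho_-$, and call a radius $s$ \emph{good} if $\omega(s)\le\eps_*s^2$. Let $4\le r\le\delta\sqrt n/16$ and $y\ge0$.

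\smallskip
\noindent\underline{\it Step 1: the points lie where the potential is nearly maximal.}
The function $h_j=h-\log|\cdot-x_j|$ depends only on the points other than $x_j$. The conditional density of $x_j$ is proportional to $e^{\beta h_j}$. Let
\[
E_j=\Big\{x_j\in B_{4r},\ h_j(x_j)<\max_{\overline B_{4r}}h_j-y\Big\}.
\]
By Lemma \ref{lem:one},
\[
\P\big(E_j\mid(x_i)_{i\ne j}\big)\le Cr^2e^{-\beta y}\,\P\big(x_j\in B_{8r}\mid(x_i)_{i\ne j}\big).
\]
If $16r$ is good, then $X(B_{8r})\le N_0:=Cr^2$ by \eqref{eq:test}. Multiply the last display by the indicator that at most $N_0$ of the other points lie in $B_{8r}$. Then take expectations and sum over $j$. We get
\begin{equation}\label{eq:resample}
\P\Big(16r\text{ is good},\ \bigcup_jE_j\Big)\le Cr^2e^{-\beta y}(N_0+1)\le Cr^4e^{-\beta y}.
\end{equation}

\smallskip
\noindent\underline{\it Step 2: a maximum principle.}
Suppose that $16r$ is good and that no $E_j$ occurs. Put $M=\max_{\overline B_{4r}}h$, and define $u(z)=\langle M-h\rangle_{B(z,1)}$ for $z\in B_{3r}$. This function is continuous and non-negative.

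Suppose that $|z-x_j|\le1$ for some $j$. Then $B(z,1)\subset B(x_j,2)\subset B_{4r}$, and $h_j(x_j)\ge M-\log8r-y$. Since $\Delta h_j\ge-C$, we have $\langle h\rangle_{B(x_j,2)}\ge h_j(x_j)-C$. Therefore
\[
u(z)\le4\langle M-h\rangle_{B(x_j,2)}\le\Lambda:=4(y+\log8r+C).
\]
So where $u(z)>\Lambda$, the disc $\overline B(z,1)$ contains no point. There $u$ is $C^2$ and $\Delta u\ge2\pi\varrho_-$. In particular $(u-\Lambda)_+$ is subharmonic in $B_{3r}$, and by \eqref{eq:det},
\begin{equation}\label{eq:sub}
\max_{\overline B_{2r}}(u-\Lambda)\le\frac1{\pi r^2}\int_{B_{3r}}u\,dm\le16\,\omega(4r)\le2^8\omega(16r)\le\tfrac12\varrho_-r^2.
\end{equation}

Assume that $u(z_0)>\Lambda$ for some $z_0\in\overline B_r$. The maximum of $u(z)-\varrho_-|z-z_0|^2$ over $\overline B(z_0,r)$ then exceeds $\Lambda$. It is attained in $\{u>\Lambda\}$, where this function has positive Laplacian. So it is attained on the boundary circle, and there $u>\Lambda+\varrho_-r^2$. This contradicts \eqref{eq:sub}.

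Thus $u\le\Lambda$ on $\overline B_r$. For $1\le s\le r$, cover $B_s$ by $Cs^2$ unit discs centred in $B_s$. This gives $\omega(s)\le\langle M-h\rangle_{B_s}\le C\Lambda$. Combining this with \eqref{eq:resample}, and replacing $y$ by $(y+4\log r)/\beta$, we obtain
\begin{equation}\label{eq:step}
\P\Big(16r\text{ is good},\ \sup_{1\le s\le r}\omega(s)>C_1(y+\log r)\Big)\le Ce^{-y}.
\end{equation}

\smallskip
\noindent\underline{\it Step 3: descent from the macroscopic scale.}
Let $b(s)$ be the probability that $s$ is not good. For $r$ larger than a constant, \eqref{eq:step} with $y=\eps_*r^2/(2C_1)$ gives
\begin{equation}\label{eq:rec}
b(r)\le b(16r)+Ce^{-r^2/C}.
\end{equation}
To start the recursion, define for probability measures $\mu$
\[
F(\mu)=\sup_{B,z}\Big\{\int\big(\log|z-w|-\langle\log|\cdot-w|\rangle_B\big)d\mu(w)-\frac{V(z)-\langle V\rangle_B}\beta\Big\}.
\]
The supremum is over discs $B$ of radius $\delta$ centred in $\overline{K_\delta}$, and over $z\in\overline B$. These parameters form a compact set. The integrand is jointly upper semicontinuous and bounded above, so $F$ is weakly upper semicontinuous. Also $F(\mu_V)=0$, since $V-\beta\log*\mu_V$ is constant on $\Omega$. By Result \ref{res:ldp},
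\[
\P\big(F(L_n)\ge2^{-16}\eps_*\delta^2\big)\le e^{-n^2/C}.
\]
Now $\omega(\delta\sqrt n)\le nF(L_n)$. Hence \eqref{eq:det} gives $b(s)\le e^{-n^2/C}$ for $\delta\sqrt n/16\le s\le\delta\sqrt n$. Iterating \eqref{eq:rec}, we get $b(s)\le Ce^{-s^2/C}$ for all $s\le\delta\sqrt n$.

Finally, given $s$ and $y$, put $r=\max(s,4,C_2\sqrt y)$ with $C_2$ large. If $16r\le\delta\sqrt n$, then $b(16r)\le Ce^{-y}$, and the lemma follows from \eqref{eq:step}. Otherwise $y\ge n/C$, and it follows from $\omega(s)\le Cn$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
\underline{\it Step 1: an identity.}
Let $\Phi^\Psi_t$ and $\Phi^Z_t$ be the flows of the two fields, and put $T_t=\Phi_t^\Psi\circ\Phi^Z_{-t^2/2}$. The map $T_t$ preserves area, is the identity outside $B_R$, and satisfies $T_tx=x+t\Psi(x)+\frac{t^2}2\Xi(x)+O(t^3)$. Regard the fields as complex-valued functions, and define
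\begin{align*}
\mathcal Lf(x)&=\partial_t^2\big|_{t=0}f(T_tx)=\nabla^2f(\Psi,\Psi)+\nabla f\cdot\Xi,\\
\mathcal K(x,y)&=-\partial_t^2\big|_{t=0}\log|T_tx-T_ty|=\operatorname{Re}\Big[\Big(\frac{\Psi(x)-\Psi(y)}{x-y}\Big)^2-\frac{\Xi(x)-\Xi(y)}{x-y}\Big].
\end{align*}
We set $\mathcal K(x,x)=0$, and $\mathcal Lf=0$ outside $B_R$. Then
\[
(D_\Psi^2-D_Z)H=\frac12\iint\mathcal K\,dX\,dX+\int\mathcal LW\,dX.
\]

Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_{2R}$ and compactly supported in $B_{4R}$, with $|\nabla^j\chi|\le CR^{-j}$. Put
\[
\nu_0=X-\varrho(0)m,\qquad\zeta=X-\chi\nu_0=(1-\chi)X+\chi\varrho(0)m.
\]
On $B_{2R}$ the measure $\zeta$ is a multiple of $m$, so it is invariant under $T_t$. The first two $t$-derivatives of $\log|T_tx-T_ty|$ are bounded in $x\neq y$, so we may differentiate under the integral. This gives
\[
\int\mathcal K(x,y)\,d\zeta(y)=-\mathcal L(\log*\zeta)(x),\qquad\iint\mathcal K\,d\zeta\,d\zeta=0.
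\]
With $f=\log*\zeta-W=h-\log*(\chi\nu_0)$, it follows that
\begin{equation}\label{eq:id}
(D_\Psi^2-D_Z)H=\frac12\iint\mathcal K(x,y)\chi(x)\chi(y)\,d\nu_0(x)\,d\nu_0(y)-\int\mathcal Lf\,dX.
\end{equation}

\smallskip
\noindent\underline{\it Step 2: the linear term.}
Let $M=\max_{\overline B_{4R}}h$ and $\tilde h=h-M$. We have
\[
2\pi\chi\nu=\Delta(\chi\tilde h)-2\dv(\tilde h\nabla\chi)+\tilde h\Delta\chi.
\]
So on $B_{2R}$,
\[
f=M+\frac1{2\pi}\log*\big(2\dv(\tilde h\nabla\chi)-\tilde h\Delta\chi\big)-\log*\big(\chi(\varrho-\varrho(0))\big).
\]
Consider derivatives of order $j=1,2$ on $B_R$. Those of the middle term are at most $CR^{-j}\omega(0,4R)$, since $\nabla\chi$ vanishes on $B_{2R}$. Those of the last term are at most $CR^{-j}R^{2+\alpha}n^{-\alpha/2}\le CR^{-j}$. This follows from \eqref{eq:rho} and the Schauder estimate for the logarithmic potential.

By \eqref{eq:fields}, $|\Psi(x)|\le C\log\frac{1+R}{1+|x|}$ on $B_R$. Hence
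\[
|\mathcal Lf(x)|\le C\,\frac{1+\omega(0,4R)}{R(1+|x|)}\,\mathbf 1_{B_R}(x).
\]
Summing over unit squares and using \eqref{eq:mom}, we get $\|\int\mathcal Lf\,dX\|_q\le C\log R$.

\smallskip
\noindent\underline{\it Step 3: the quadratic term.}
Let $1\le s,t\le CR$. Let $\phi(x,y)$ be smooth, with compact support in $B_{4R}\times B_{4R}$ and also in a product of two discs of radii $s$ and $t$. Say that $\phi$ has \emph{size $b$ at scales $(s,t)$} if $|\nabla_x^i\nabla_y^j\phi|\le bs^{-i}t^{-j}$ for $i,j\le2$. We apply \eqref{eq:test} in each variable and use $\int_{B_{4R}}|\varrho-\varrho(0)|\,dm\le C$. With \eqref{eq:mom}, this gives
\begin{equation}\label{eq:bil}
\Big\|\iint\phi\,d\nu_0\,d\nu_0\Big\|_q\le Cb\log2s\,\log2t.
\end{equation}

Take a smooth dyadic partition of unity $1=\sum_{s=1,2,4,\dots}\eta_s$. Here $\eta_1$ is supported in $|x|\le2$, and $\eta_s$ in $s/2\le|x|\le2s$ for $s\ge2$. By symmetry it is enough to consider the kernels
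\[
\mathcal K_{s,t}=\mathcal K(x,y)\,\chi(x)\chi(y)\,\eta_s(x)\eta_t(y),\qquad s\le t\le8R.
\]

\noindent{\it Case I: $t\ge8s$.} On the support, $|x-y|\ge t/4$ and $|\Psi(x)-\Psi(y)|\le C\log(t/s)$. By \eqref{eq:fields}, the size of $\mathcal K_{s,t}$ at scales $(3s,3t)$ is at most
\[
C\big(t^{-2}\log^2(t/s)+(st)^{-1}\big)\le C(st)^{-1}.
\]
By \eqref{eq:bil}, all these kernels together contribute at most $C$.

\smallskip
\noindent{\it Case II: $t\le4s$.} Now $1+|x|$ and $1+|y|$ are comparable to $t$, and \eqref{eq:fields} gives
\[
|\nabla_x^i\nabla_y^j\mathcal K_{s,t}|\le Ct^{-2}|x-y|^{-i-j},\qquad i,j\le2.
\]
Split the kernel by the factors $\eta_r(x-y)$, for dyadic $r\le8t$. Then split each part by a partition of unity in $x$ at scale $r$. This produces at most $C(t/r)^2$ pieces for each $r$.

For $r\ge2$, each piece has size $Ct^{-2}$ at scales $(Cr,Cr)$. For $r=1$, each piece is bounded by $Ct^{-2}$ and supported in a product of discs of radius $C$, so \eqref{eq:mom} bounds its contribution by $Ct^{-2}$. Thus $\mathcal K_{s,t}$ contributes at most $C\sum_rr^{-2}\log^22r\le C$.

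There are at most $C\log R$ pairs $(s,t)$ in Case II. The lemma now follows from \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Let $R=4^J$, and let $\Psi$ be any smooth divergence-free field with compact support in $B_R$. Its flow, applied to all the points, preserves Lebesgue measure on $\C^n$. For fixed $n$, the functions $D_\Psi H$ and $D_\Psi^2H$ are bounded on configurations of distinct points. Differentiating $\int Fe^{-\beta H}$ along the flow gives
\begin{equation}\label{eq:ibp}
\E[D_\Psi F]=\beta\,\E[F\,D_\Psi H]
\end{equation}
for every bounded measurable $F$ that is $C^1$ along the flow with bounded derivative. For an integer $q\ge1$, take $F=(D_\Psi H)^{2q-1}$. H\"older's inequality then gives
\begin{equation}\label{eq:score}
\|D_\Psi H\|_{2q}^2\le\frac{2q}\beta\|D_\Psi^2H\|_q.
\end{equation}

Let $\psi$ be a smooth divergence-free field that equals $e$ on $B_1$ and has compact support in $B_2$. The rotated gradient of a cut-off linear function will do. Put
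\[
\psi_k(x)=\psi(2^{-k}x),\qquad\Psi=\sum_{k=J}^{2J-1}\psi_k,\qquad Z=\sum_{k=J}^{2J-1}(2J-1-k)\,\partial_e\psi_k.
\]
Both $\Psi$ and $Z$ are divergence-free, and $\Psi=Je$ on $B_{2^J}$. For $J\le k<2J$, on the annulus $2^k\le|x|<2^{k+1}$ we have $\Psi=\psi_k+(2J-1-k)e$. Hence
\[
(\Psi\cdot\nabla)\Psi-Z=\sum_k(\psi_k\cdot\nabla)\psi_k,
\]
and the pair $(\Psi,Z)$ satisfies \eqref{eq:fields} with an absolute constant. So does the pair $(Z,0)$, because $|\nabla^jZ|\le CJ2^{-J}(1+|x|)^{-j}$ for $0\le j\le3$.

Lemma \ref{lem:second} for $(Z,0)$, together with \eqref{eq:score} for $Z$, gives $\|D_ZH\|_q\le C\sqrt J$. Lemma \ref{lem:second} for $(\Psi,Z)$ then gives $\|D_\Psi^2H\|_q\le CJ$. By \eqref{eq:score} again, $\|D_\Psi H\|_q\le C\sqrt J$.

Put $S_e=\beta J^{-1}D_\Psi H$. The function $G$ is constant along the flow of $\Psi$, so $F=\nu(v)G$ satisfies $D_\Psi F=J\,X(\partial_ev)\,G$. The required identity is now \eqref{eq:ibp}.
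\end{proof}

\end{document}
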